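# Online Learning of Every Eigenvector

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online eigenvector problem, a player predicts a unit vector before each of $T$ symmetric $n\times n$ matrices is revealed, and tries to earn the largest eigenvalue of their sum. Garber, Hazan and Ma (2015) obtained regret $\tilde O(\sqrt{nT})$ without matrix decompositions, and later work did so at the optimal rate $O(\sqrt{T\ln n})$. These guarantees concern the first eigenvalue. Their extensions to $k$ vectors concern only the sum of the top $k$ eigenvalues.

We attain the optimal rate for every eigenvalue separately. For any $k\le n$, our algorithm predicts $k$ orthonormal vectors, and the expected total reward of the $j$-th vector is within $O(\sqrt{T\ln n})$ of the $j$-th eigenvalue, for every $j\le k$. The constant is independent of $j$ and $k$, and this two-sided bound is tight for each $j$. The algorithm uses $O(k\ln(nT))$ matrix-vector products per round on average and preserves sparsity. With $\tilde O(kT^{1/4})$ products per round, the guarantee holds with high probability against adaptive adversaries.

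## 1. Introduction

An eigendecomposition provides an ordered list of orthogonal directions, each of which accounts for a known share of the data. Principal component analysis (PCA) relies on this ordering whenever components are inspected or used individually. For this reason, modern offline algorithms come with *per-vector* guarantees: the Rayleigh quotient of the $j$-th output vector is close to the $j$-th eigenvalue (Musco & Musco, 2015). We ask whether such a guarantee is possible when the vectors must be chosen before the data arrive.

Garber, Hazan and Ma (2015) studied this question for $j=1$. On round $t$ the player chooses a unit vector $x_t$, sees a matrix $A_t$ and earns $x_t^\top A_tx_t$. The regret is the amount by which the total reward falls short of $\lambda_1(\sum_tA_t)$. We group the known algorithms as those authors did.

**The Convexification Approach** Lifting the problem to density matrices makes the reward linear. Matrix Multiplicative Weights (Tsuda et al., 2005) then has the optimal regret $O(\sqrt{T\ln n})$. A capped variant competes with $\lambda_1+\dots+\lambda_k$ and has regret $O(k\sqrt{T\ln(en/k)})$ (Warmuth & Kuzmin, 2008; Nie et al., 2016). Both decompose a full matrix on every round.

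**The Oracle-based Approach** The main theorem of Garber et al. (2015) analyzes Follow the Perturbed Leader (Kalai & Vempala, 2005) with a rank-one perturbation. It gives expected regret $O(\sqrt{nT\max\{1,\ln(T/n)\}})$ from one eigenvector computation per round. Allen-Zhu and Li (2017) made the dependence on $n$ polylogarithmic, using a primitive of similar cost. Carmon et al. (2019) reached $O(\sqrt{T\ln n})$ by applying a matrix exponential to a random vector, which takes $\tilde O(T^{1/4})$ matrix-vector products per round.

**The Iterative Approach** Oja's algorithm needs one product per round, but with a fixed step size its regret can be linear (Zheng, 2026). Buzaglo et al. (2026) showed that a random step size gives expected regret $O(\sqrt{T\ln n\ln T})$ with linear memory. They also treat the sum of the top $k$ eigenvalues.

Guarantees for sums do not control the individual vectors, even if they hold for all ranks at once. Let $n=2$, with $A_t=e_1e_1^\top$ in the first half of the game and $A_t=e_2e_2^\top$ in the second. Both eigenvalues of the sum equal $T/2$. A player who uses the ordered basis $(e_1,e_2)$ and then $(e_2,e_1)$ has nonpositive PCA regret at ranks one and two. Yet the second vector earns nothing. The usual analyses also do not apply to a single eigenvalue, because $\lambda_j$ is neither convex nor concave for $1<j<n$.

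### 1.1. Our Results

Our main result (Theorem 3) extends the main theorem of Garber et al. from the leading eigenvector to all eigenvectors, with the optimal dependence on the dimension. The algorithm plays orthonormal vectors $x_{t,1},\dots,x_{t,k}$. Under the normalization of Section 2, it guarantees

$$\Big|\,\lambda_j\Big(\sum_{t=1}^TA_t\Big)-\mathbb E\sum_{t=1}^Tx_{t,j}^\top A_tx_{t,j}\Big|\le 9\sqrt{T\ln(4n)}\qquad\text{for every }j\le k .$$

We are not aware of an earlier adversarial regret bound for an individual vector beyond the first. For every $j$, the bound is optimal up to a constant, even among algorithms that attend to that index alone (Theorem 1). Table 1 gives a comparison.

| Method | Benchmark | Regret bound | Work per round |
|---|---|---|---|
| Nie et al. (2016) | $\lambda_1+\dots+\lambda_k$ | $k\sqrt{T\ln(en/k)}$ | eigendecomposition |
| Garber et al. (2015) | $\lambda_1$ | $\sqrt{nT\max\{1,\ln(T/n)\}}$ | one eigenvector |
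| Carmon et al. (2019) | $\lambda_1$ | $\sqrt{T\ln n}$ | $\tilde O(T^{1/4})$ products |
| Buzaglo et al. (2026) | $\lambda_1+\dots+\lambda_k$ | $k\sqrt{T\ln(en/k)\ln T}$ | $k$ products |
| This paper, oblivious (Section 5) | each $\lambda_j$, $j\le k$ | $\sqrt{T\ln n}$ | $k\ln(nT)$ products, amortized |
| This paper, adaptive (Appendix D) | each $\lambda_j$, $j\le k$ | $\sqrt{T\ln(n/\delta)}$ | $\tilde O(kT^{1/4})$ products |

*Table 1. Constants are suppressed. The last row holds with probability $1-\delta$.*

Let nnz be the size of the union of the supports of the $A_t$. Our algorithm reaches expected average regret $\epsilon$ for all $k$ vectors in total time $\tilde O(\epsilon^{-2}(k\,\mathrm{nnz}+nk^2))$. The corresponding bound of Garber et al. for one vector is $\tilde O(n^{3/2}\epsilon^{-7/2}\mathrm{nnz})$.

The proof has three parts.

1. We construct a smooth approximation of $\lambda_j$ whose first three derivatives are bounded independently of $j$ and $n$. The gradients for different $j$ are realized by the columns of one random orthonormal frame.
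2. The bound on the third derivative lets us draw only two frames in each block of about $T^{1/4}$ rounds.
3. A single block Krylov space of depth about $T^{1/4}$ contains an approximation of the whole frame, whatever the eigengaps are.

The faster version bounds expected rewards against an oblivious adversary, and we do not claim that its realized rewards concentrate at this scale. Appendix D bounds realized rewards at a higher cost. Unlike the method of Buzaglo et al., both versions store the cumulative matrix. Running times refer to exact real arithmetic.

## 2. Notation and Problem Setting

Let $\mathbb S_n$ be the space of real symmetric $n\times n$ matrices, where $n\ge2$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A\bullet B=\operatorname{Tr}(AB)$. A *frame* is an $n\times k$ matrix with orthonormal columns. The notation $\tilde O$ hides powers of $\ln(nT)$.

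An oblivious adversary fixes $A_1,\dots,A_T\in\mathbb S_n$. On round $t$ the player chooses a frame $Q_t=[x_{t,1},\dots,x_{t,k}]$ and then sees $A_t$. With $S=\sum_{t=1}^TA_t$, the regret of the $j$-th vector is

$$\mathrm{regret}_{T,j}=\lambda_j(S)-\sum_{t=1}^Tx_{t,j}^\top A_tx_{t,j}.$$

The case $k=1$ is the game of Garber et al.

We assume $0\preceq A_t\preceq I$. Matrices with $\|A_t\|\le1$ can be replaced by $(A_t+I)/2$, which halves every regret. We also assume $T\ge125\ln(4n)$, since otherwise any strategy has $|\mathrm{regret}_{T,j}|\le T\le12\sqrt{T\ln(4n)}$.

### 2.1. The Asymmetric Case

Suppose the $A_t$ are $n_1\times n_2$ matrices of norm at most one, and put $\tilde A_t=\begin{pmatrix}0&A_t\\A_t^\top&0\end{pmatrix}$. For $j\le\min\{n_1,n_2\}$, the $j$-th eigenvalue of $\sum_t\tilde A_t$ is the $j$-th singular value of $\sum_tA_t$.

Garber et al. (2015, Algorithm 1) round a unit vector $x=(u,v)$ as follows. With probability $2\|u\|\|v\|$ they output $(u/\|u\|,v/\|v\|)$, and otherwise two independent uniform unit vectors. The expected bilinear reward is $2u^\top A_tv=x^\top\tilde A_tx$.

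Apply this rounding to each column of our frames. By Theorem 3, the expected total reward of the $j$-th pair is within $O(\sqrt{T\ln(n_1+n_2)})$ of the $j$-th singular value. The rounding need not preserve orthogonality between different pairs.

## 3. A Lower Bound for Every Index

For $j=1$, the rate $\sqrt{T\ln n}$ is forced by prediction with expert advice. A two-phase version of that construction applies anywhere in the spectrum.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $j\in[n]$ and every algorithm that plays unit vectors $x_{t,j}$, some fixed sequence of diagonal matrices $0\preceq A_t\preceq I$ gives*

$$|\mathbb E[\mathrm{regret}_{T,j}]|\ge c\sqrt{T\ln n}.$$

Appendix A contains the proof.

## 4. A Lazy Meta-Algorithm for the Online Setting

The meta-algorithm calls a randomized procedure $\mathbf{Frame}(Y)$, which takes $Y\in\mathbb S_n$ and returns a frame $[q_1,\dots,q_k]$. Every call uses fresh randomness. Write $X_j(Y)=\mathbb E[q_jq_j^\top]$.

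We call a $C^3$ function $\phi_j:\mathbb S_n\to\mathbb R$ with $\phi_j(0)=0$ a *smooth potential* for column $j$ if, for all $Y,V\in\mathbb S_n$,

$$\nabla\phi_j(Y)=X_j(Y),\tag{1}$$

$$|\nabla^2\phi_j(Y)[V,V]|\le5\,X_j(Y)\bullet V^2,\tag{2}$$

$$|\nabla^3\phi_j(Y)[V,V,V]|\le37\,\|V\|\,X_j(Y)\bullet V^2.\tag{3}$$

Playing the gradient of a smoothed benchmark is a standard method (Abernethy et al., 2014). Here the potential need not be convex.

Keeping one frame for a block of $m$ rounds would multiply the usual second-order error by $m$. Algorithm 1 avoids this by changing its frame once inside the block, at a random time, and giving the last observed matrix weight $m$. On every round, the argument of $\mathbf{Frame}$ is then an unbiased estimate of $\eta$ times the sum of all past matrices. Representing a block by one random round is a familiar device in bandit algorithms (Awerbuch & Kleinberg, 2004).

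---

**Algorithm 1** Lazy Frame Sampling

1. Input: step size $\eta$, block length $m$. Set $Y\leftarrow0$.
2. **for** each block of $m$ consecutive rounds **do**
3. &emsp; Choose a round $s$ of the block uniformly at random.
4. &emsp; Draw $\mathbf{Frame}(Y)$ and play it up to and including round $s$.
5. &emsp; Draw $\mathbf{Frame}(Y+\eta mA_s)$ and play it for the rest of the block.
6. &emsp; $Y\leftarrow Y+\eta\sum_{t\in\text{block}}A_t$.
7. **end for**

---

The last block is padded with zero matrices if necessary.

**Theorem 2.** *Let $0<\eta\le1/25$ and let $m$ be an integer with $1\le m\le1/(5\sqrt\eta)$. If $\phi_j$ is a smooth potential for column $j$, then Algorithm 1 satisfies*

$$\Big|\mathbb E\sum_{t=1}^Tx_{t,j}^\top A_tx_{t,j}-\frac{\phi_j(\eta S)}{\eta}\Big|\le10\,\phi_j(\eta S).$$

Appendix B contains the proof.

## 5. A Smooth Potential for Each Eigenvalue via Matrix Perturbation Theory

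We now specify the sampler and prove the main result. Let $G$ be an $n\times k$ matrix of independent $\mathcal N(0,1)$ entries. We take

$$\mathbf{Frame}(Y)=\text{the Gram–Schmidt orthonormalization of the columns of }e^{Y/2}G.\tag{4}$$

For $k=1$ this is the sketch of Carmon et al. (2019).

**Theorem 3.** *Let $1\le k\le n$, and let $\eta$ and $m$ be as in Theorem 2. Algorithm 1 with the sampler (4) satisfies, for every $j\le k$,*

$$|\mathbb E[\mathrm{regret}_{T,j}]|\le10\,\eta\,\lambda_j(S)+\frac{2\ln(4n)}{\eta}.$$

*In particular, $\eta=\sqrt{\ln(4n)/(5T)}$ gives $|\mathbb E[\mathrm{regret}_{T,j}]|\le9\sqrt{T\ln(4n)}$ for every $j\le k$.*

For a matrix $Z$ with independent columns, let $Z_j$ consist of its first $j$ columns. Let $r_j(Z)$ be the squared distance from column $j$ to the span of the earlier columns. Equivalently,

$$r_j(Z)=\min\{\|Z_jc\|^2:\ c\in\mathbb R^j,\ c_j=1\}=\frac1{e_j^\top(Z_j^\top Z_j)^{-1}e_j}.\tag{5}$$

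If $R$ is invertible and upper triangular, then $r_j(ZR)=r_j(Z)R_{jj}^2$. Our potential is

$$\phi_j(Y)=\mathbb E\ln\frac{r_j(e^{Y/2}G)}{r_j(G)}.\tag{6}$$

For $j=1$ this is the potential of Carmon et al. Ratios of this kind are also the classical means of computing individual Lyapunov exponents (Benettin et al., 1980). For vectors, a different smoothing of the $j$-th largest entry appears in Bao et al. (2026).

To differentiate $\phi_j$, we compare the Gaussian laws with covariances $e^Y$ and $e^{Y+sV}$. The obvious map between them, $e^{(Y+sV)/2}e^{-Y/2}$, can have norm exponential in $\|Y\|$. The *quantum belief propagation* identity of Hastings (2007), see also Anshu et al. (2020), supplies a map close to the identity. Appendix C.1 reproves it in the form we need.

**Lemma 1** (Hastings). *There is a real random variable $\xi$, with all moments finite and $\mathbb E\xi^2=1/6$, such that the following holds. For $Y,V\in\mathbb S_n$, let $Y_s=Y+sV$ and*

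$$K(s)=\mathbb E\big[e^{i\xi Y_s}Ve^{-i\xi Y_s}\big].$$

*Then $K(s)$ is real, symmetric and smooth in $s$. The solution of $B'=\frac12KB$, $B(0)=I$, satisfies $B(s)e^YB(s)^\top=e^{Y_s}$.*

The next theorem is the core of the analysis.

**Theorem 4.** *For every $j\le k$, the function (6) is a smooth potential for column $j$ of the sampler (4).*

*Proof.* The ratio in (6) equals $r_j(e^{Y/2}\hat G)$, where $\hat G$ is the orthonormalization of $G$. This is a smooth positive function of $(Y,\hat G)$, and $\hat G$ ranges over a compact set. So $\phi_j$ is smooth, and $\phi_j(0)=0$.

Fix $Y$ and $V$, and write $X=X_j(Y)$. If an orthogonal matrix $U$ commutes with $Y$, then replacing $G$ by $UG$ shows that $UXU^\top=X$. Taking for $U$ the reflections along eigenvectors of $Y$, we see that $X$ commutes with $Y$.

*The first derivative.* Let $e^{Y/2}G_j=QR$ be the Gram–Schmidt factorization. Put $q=Qe_j$ and $P=QQ^\top$, so that $X=\mathbb E[qq^\top]$. By Lemma 1, $e^{Y_s/2}G_j$ has the same law as $B(s)QR$. Hence, by (5),

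$$\phi_j(Y_s)-\phi_j(Y)=-\mathbb E\ln h(s),\qquad h(s)=e_j^\top\big(Q^\top M(s)Q\big)^{-1}e_j,\qquad M=B^\top B.\tag{7}$$

Since $Q$ ranges over a compact set, we may differentiate under the expectation. We have $M'=B^\top KB$. Differentiating further and setting $s=0$ gives $M=I$ and

$$M'=K,\qquad M''=K'+K^2,\qquad M'''=K''+\tfrac32(KK'+K'K)+K^3.$$

From here on, all derivatives are taken at $s=0$. Expanding the inverse in (7) gives $h=1$ and

$$\begin{aligned}
h'&=-q^\top M'q,\\
h''&=q^\top(-M''+2M'PM')\,q,\\
h'''&=q^\top(-M'''+3M'PM''+3M''PM'-6M'PM'PM')\,q.
\end{aligned}\tag{8}$$

Thus $\nabla\phi_j(Y)\bullet V=X\bullet K=X\bullet V$, where the last step uses that $X$ commutes with $Y$. This proves (1).

*A bound for products.* Let $V_u=e^{iuY}Ve^{-iuY}$, a Hermitian matrix of norm $\|V\|$. A *word of length $p$* is a product $V_{u_1}P_1V_{u_2}\cdots P_{p-1}V_{u_p}$ in which each $P_i$ is $I$ or $P$. Write $F\in\mathcal W(p,c)$ if $F$ is an integral of words of length $p$ against a nonrandom complex measure of total variation at most $c$. When two such matrices are multiplied, with $I$ or $P$ between them, the lengths add and the constants multiply.

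Since $X$ commutes with $Y$, we have $\mathbb E\|V_uq\|^2=X\bullet V^2$ for every $u$. For a word $F$ of length $p\ge2$,

$$|q^\top Fq|\le\|V\|^{p-2}\,\|V_{u_1}q\|\,\|V_{u_p}q\|.$$

The Cauchy–Schwarz inequality therefore gives

$$\mathbb E|q^\top Fq|\le c\,\|V\|^{p-2}\,X\bullet V^2\qquad\text{for }F\in\mathcal W(p,c),\ p\ge2.\tag{9}$$

*The higher derivatives.* For fixed $\xi$, Duhamel's formula gives $\partial_s^r e^{i\xi Y_s}=F_re^{i\xi Y}$, where $F_0=I$ and

$$F_r=i^r\,r!\int_0^\xi\!\int_0^{u_r}\!\!\cdots\!\int_0^{u_2}V_{u_1}\cdots V_{u_r}\,du_1\cdots du_r\in\mathcal W(r,|\xi|^r).$$

By the product rule,

$$K^{(r)}=\mathbb E_\xi\sum_{a=0}^r\binom raF_aV_\xi F_{r-a}^*\in\mathcal W\big(r+1,\ \mathbb E(2|\xi|)^r\big).$$

Since $\mathbb E\xi^2=1/6$, we get $K^{(r)}\in\mathcal W(r+1,1)$ for $r=0,1,2$. It follows that

$$M'\in\mathcal W(1,1),\qquad M''\in\mathcal W(2,2),\qquad M'''\in\mathcal W(3,5).$$

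The matrices in the last two lines of (8) thus lie in $\mathcal W(2,4)$ and $\mathcal W(3,23)$. By (9),

$$\mathbb E|h''|\le4\,X\bullet V^2,\qquad\mathbb E|h'''|\le23\,\|V\|\,X\bullet V^2.$$

Also $|h'|\le\mathbb E_\xi\|V_\xi q\|$, so $|h'|\le\|V\|$ and $\mathbb E(h')^2\le X\bullet V^2$. Finally,

$$(\ln h)''=h''-(h')^2,\qquad(\ln h)'''=h'''-3h'h''+2(h')^3.$$

These identities give (2) with the constant $4+1$, and (3) with the constant $23+12+2$. $\square$

It remains to compare the potential with the eigenvalue.

**Lemma 2.** *For every $Y\in\mathbb S_n$ and $j\le k$, $\ |\phi_j(Y)-\lambda_j(Y)|\le\ln(4n)$.*

*Proof.* By rotation invariance we may take $Y=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. We use three standard facts: $r_j(G)\sim\chi^2_{n-j+1}$, $\ \mathbb E\ln\chi_d^2\le\ln d$, and $\mathbb E\ln\chi_1^2=-1.27\ldots>-\ln4$.

Let $G'$ be the top $j\times j$ block of $G_j$. For every $c$ we have $\|e^{Y/2}G_jc\|^2\ge e^{\lambda_j}\|G'c\|^2$. By (5), $r_j(e^{Y/2}G)\ge e^{\lambda_j}r_j(G')$. Since $r_j(G')\sim\chi_1^2$, we get $\phi_j(Y)\ge\lambda_j-\ln(4n)$.

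For the upper bound, let $\theta\in\mathbb R^j$ be a unit vector orthogonal to the first $j-1$ rows of $G_j$, with a random sign. It is uniform on the sphere and independent of the other rows, so $\|G_j\theta\|^2\sim\chi^2_{n-j+1}$. The first $j-1$ entries of $G_j\theta$ vanish. Taking $c=\theta/\theta_j$ in (5) therefore gives

$$r_j(e^{Y/2}G)\le e^{\lambda_j}\,\|G_j\theta\|^2/\theta_j^2.$$

Hence $\phi_j(Y)-\lambda_j\le-\mathbb E\ln\theta_j^2=\mathbb E\ln\chi_j^2-\mathbb E\ln\chi_1^2\le\ln(4j)$. $\square$

*Proof of Theorem 3.* Theorems 2 and 4, together with Lemma 2, give

$$|\mathbb E[\mathrm{regret}_{T,j}]|\le\frac{\ln(4n)}\eta+10\big(\eta\lambda_j(S)+\ln(4n)\big)\le10\,\eta\,\lambda_j(S)+\frac{1.4\ln(4n)}\eta.\tag{10}$$

This proves the first claim. The stated step size is at most $1/25$ because $T\ge125\ln(4n)$. The second claim follows from $\lambda_j(S)\le T$ and $4\sqrt5<9$. $\square$

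### 5.1. Using Approximate Frame Computations

The sampler (4) can be approximated by one run of the block Lanczos method. A bound on the absolute error in $e^{Y/2}G$ is not enough for this purpose. The part of the matrix that determines $q_j$ can be smaller than its norm by a factor of about $e^{(\lambda_1(Y)-\lambda_j(Y))/2}$. The proof in Appendix C.2 handles each $j$ with a different polynomial, all within the same Krylov space.

**Theorem 5.** *Let $\eta=\sqrt{\ln(4n)/(5T)}$ and $m=\lfloor1/(5\sqrt\eta)\rfloor$. Algorithm 1 has an implementation that satisfies the bounds of Theorem 3 and uses $O(kT\ln(nT))$ matrix-vector products in total. Each product is with a linear combination of observed matrices. The amortized time per round is $\tilde O(k\,\mathrm{nnz}+nk^2)$.*

## A. Proof of Theorem 1

*Proof.* Replacing each $A_t$ by $I-A_t$ exchanges the indices $j$ and $n+1-j$ and changes the sign of the regret. So we may assume that $N=n-j+1$ is at least $(n+1)/2$. Then $N\ge\max\{2,\sqrt n\}$.

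Let $\tau=\lfloor T/2\rfloor$. On the first $T-\tau$ rounds, let $A_t=\operatorname{diag}(I_{j-1},0)$. For the last $\tau$ rounds, consider two continuations.

- (a) $A_t=I/2$.
- (b) The first $j-1$ diagonal entries equal $1/2$, and the other $N$ are independent uniform bits, drawn afresh on each round.

The player's expected total reward is the same in both cases, because each of the last $\tau$ rounds pays $1/2$ in expectation.

The first $j-1$ diagonal entries of $S$ are at least $\tau$, so $\lambda_j(S)$ is the largest of the other $N$. It equals $\tau/2$ in case (a). In case (b) it equals $\tau/2+\frac12\max_iZ_i$, where $Z_1,\dots,Z_N$ are independent simple random walks of length $\tau$.

The two expected regrets therefore differ by $\frac12\mathbb E\max_iZ_i$, and one of them has absolute value at least $\frac14\mathbb E\max_iZ_i$. If this happens in case (b), it also happens for some fixed realization of the bits.

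Orabona and Pál (2015) prove that $\mathbb E\max_iZ_i\ge0.09\sqrt{\tau\ln N}-2\sqrt\tau$ whenever $\tau\ge7$ and $2\le N\le e^{\tau/3}$. These conditions hold here. Khintchine's inequality also gives $\mathbb E\max_iZ_i\ge\frac12\mathbb E|Z_1-Z_2|=\Omega(\sqrt\tau)$. Together, the two bounds give $\mathbb E\max_iZ_i=\Omega(\sqrt{\tau\ln N})=\Omega(\sqrt{T\ln n})$. $\square$

## B. Proof of Theorem 2

We drop the index $j$ and first linearize the map $X$.

**Lemma 3.** *Let $0\preceq A,B\preceq I$ and $0\le u\le1/11$. Then $X(Y+uA)\bullet A\ge\frac12X(Y)\bullet A$, and*

$$\big|X(Y+uA)\bullet B-X(Y)\bullet B-u\,\nabla^2\phi(Y)[A,B]\big|\le37\,u^2\,X(Y)\bullet(A+B).$$

*Proof.* At a given point, let $f_2(V)$ and $f_3(V)$ be the quadratic and cubic forms bounded in (2) and (3). Polarization gives

$$4\nabla^2\phi[A,B]=f_2(A+B)-f_2(A-B),$$

$$6\nabla^3\phi[A,A,B]=f_3(A+B)-f_3(A-B)-2f_3(B).$$

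We have $\|A\pm B\|\le2$, $\ B^2\preceq B$, and $(A+B)^2+(A-B)^2=2(A^2+B^2)\preceq2(A+B)$. Since $X\succeq0$, it follows that

$$|\nabla^2\phi[A,B]|\le\tfrac52\,X\bullet(A+B),\qquad|\nabla^3\phi[A,A,B]|\le37\,X\bullet(A+B).\tag{11}$$

Let $w(u)=X(Y+uA)\bullet(A+B)$. By (1), $w'=\nabla^2\phi[A,A]+\nabla^2\phi[A,B]$, so (11) gives $|w'|\le7.5\,w$. Since $e^{7.5/11}<2$, Grönwall's inequality yields $w(0)/2\le w(u)\le2w(0)$ on $[0,1/11]$.

Taking $B=0$ proves the first claim. By (11), the second derivative of $u\mapsto X(Y+uA)\bullet B$ has absolute value at most $74\,w(0)$. Taylor's theorem proves the second claim. $\square$

*Proof of Theorem 2.* Fix a block, relabel its matrices as $A_1,\dots,A_m$, and let $Y$ be the value at its start. Put

$$\mu=\eta m,\qquad\bar A=\frac1m\sum_tA_t,\qquad g=X(Y)\bullet\sum_tA_t,\qquad H=\nabla^2\phi(Y).$$

The hypotheses give $\mu^2\le\eta/25$ and $\mu\le1/25$, so Lemma 3 applies for $u\le\mu$.

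The increase of $\phi/\eta$ over the block is

$$\Gamma=\frac1\eta\int_0^\mu X(Y+u\bar A)\bullet\bar A\,du.$$

Lemma 3 with $A=B=\bar A$ gives $\Gamma\ge g/2$ and

$$\Big|\Gamma-g-\frac\eta2\sum_{s,t}H[A_s,A_t]\Big|\le\frac{74}3\mu^2g.\tag{12}$$

Since the adversary is oblivious, the expected reward in the block is

$$\rho=g+\frac1m\sum_{s<t}\big(X(Y+\mu A_s)-X(Y)\big)\bullet A_t.$$

Apply Lemma 3 to each term, and note that $\sum_{s<t}X(Y)\bullet(A_s+A_t)=(m-1)g$. This gives

$$\Big|\rho-g-\eta\sum_{s<t}H[A_s,A_t]\Big|\le37\mu^2g.\tag{13}$$

The second-order terms in (12) and (13) differ only by $\frac\eta2\sum_tH[A_t,A_t]$. By (2), this has absolute value at most $\frac52\eta g$. Hence

$$|\rho-\Gamma|\le\big(\tfrac52\eta+62\mu^2\big)g\le5\eta g\le10\eta\Gamma.\tag{14}$$

Sum (14) over the blocks. The values of $\Gamma$ add up to $\phi(\eta S)/\eta$, which proves the theorem. $\square$

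## C. Proofs of Theorems and Lemmas from Section 5

### C.1. Proof of Lemma 1

*Proof.* Let $a_l=(2l+1)\pi$. The partial fraction expansion

$$\psi(\omega):=\frac{\tanh(\omega/2)}{\omega/2}=\sum_{l\ge0}\frac8{a_l^2}\cdot\frac{a_l^2}{\omega^2+a_l^2}$$

shows that $\psi$ is the characteristic function of a mixture of Laplace laws, with rates $a_l$ and weights $8/a_l^2$. Let $\xi$ have this law. All its moments are finite, so $K$ is smooth. The expansion $\psi(\omega)=1-\omega^2/12+O(\omega^4)$ gives $\mathbb E\xi^2=1/6$.

Take a real orthonormal eigenbasis of $Y_s$, with eigenvalues $y_a$. In this basis, $K(s)$ has entries $\psi(y_a-y_b)V_{ab}$, so it is real and symmetric. The derivative of $e^{Y_s}$ has entries

$$\frac{e^{y_a}-e^{y_b}}{y_a-y_b}V_{ab}=\frac{e^{y_a}+e^{y_b}}2\,\psi(y_a-y_b)V_{ab},$$

interpreted by continuity when $y_a=y_b$. Thus $e^{Y_s}$ solves the linear equation $\Sigma'=\frac12(K\Sigma+\Sigma K)$ with $\Sigma(0)=e^Y$. So does $B(s)e^YB(s)^\top$, and the solution is unique. $\square$

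### C.2. Proof of Theorem 5

**Lemma 4.** *Let $0\preceq Y\preceq LI$ with $L\ge1$, let $0<\epsilon\le1/2$, and put $\ell=\ln(nL/\epsilon)$. There is $d=O(\sqrt{L\ell}+\ell)$ such that the following holds. Given $G$, one can compute a frame $[\tilde q_1,\dots,\tilde q_k]$ with $O(kd)$ products by $Y$ and $O(nkd(k+\ell))$ further operations. With probability at least $1-\epsilon$, it satisfies*

$$\|\tilde q_j\tilde q_j^\top-q_jq_j^\top\|\le\epsilon\qquad\text{for all }j\le k,$$

*where $[q_1,\dots,q_k]$ is the frame (4).*

*Proof.* Let $\Pi$ be the orthogonal projector onto the span of the columns of $G,YG,\dots,Y^dG$, and let $\tilde Y=\Pi Y\Pi$. Then $0\preceq\tilde Y\preceq LI$, and $p(\tilde Y)G=p(Y)G$ for every polynomial $p$ of degree at most $d$. We show that $e^{\tilde Y/2}G_j$ and $e^{Y/2}G_j$ span nearly the same space for every $j$.

Let $P_Z$ denote the projector onto the span of $Z$. Projectors of equal rank satisfy $\|P-P'\|=\|(I-P')P\|$. So, for $n\times j$ matrices of rank $j$,

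$$\|P_Z-P_{Z'}\|\le\|Z-Z'\|/\sigma_{\min}(Z).\tag{15}$$

Moreover, suppose that $D\succeq I$ acts as the identity on the kernel of an orthogonal projector $E$. Then

$$\|P_{DZ}-P_Z\|\le\|(I-P_Z)E\|.\tag{16}$$

Indeed, if $w$ is orthogonal to the span of $Z$, then $D^{-1}w$ is orthogonal to the span of $DZ$, and $\|w-D^{-1}w\|\le\|Ew\|$.

*Step 1: the good event.* Let $U$ be an orthogonal matrix of eigenvectors of $Y$, in decreasing order of eigenvalue. Put $\sigma=\min_{j\le k}\sigma_{\min}(U_j^\top G_j)$.

The least singular value of a $j\times j$ matrix is at least $j^{-1/2}$ times the least distance from a column to the span of the others. For a Gaussian matrix, each such distance is distributed as $|\mathcal N(0,1)|$. A union bound gives $\Pr(\sigma\le x)\le n^3x$. Markov's inequality gives $\Pr(\|G\|\ge x)\le n/x$. Hence, with probability at least $1-\epsilon$,

$$\kappa:=\|G\|/\sigma\le4n^4/\epsilon^2.$$

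Assume this event. Set $\gamma=\epsilon^3/(512Ln^4)$ and $\alpha=4\kappa\gamma$, so that $8L\alpha\le\epsilon/4$.

*Step 2: a polynomial for index $j$.* Fix $j$, and let

$$y=\lambda_j(Y),\qquad b=y+1+2\ln(1/\gamma),\qquad f(x)=e^{(x-y)/2}.$$

Then $f(b-1)=1/\gamma$. We claim that some polynomial $p$ of degree at most $d$ satisfies

$$|p-f|\le\gamma\ \text{ on }[0,b],\qquad p(b)\le p\le f\ \text{ on }[b,\infty).\tag{17}$$

We truncate a Chebyshev expansion, as in Sachdeva and Vishnoi (2014). Let $z=2x/b-1$, and let $\nu$ be the difference of two independent Poisson variables of mean $b/8$. Let $C_i$ be the $i$-th Chebyshev polynomial of the first kind. Writing $z=(w+w^{-1})/2$ gives $\mathbb E\,C_{|\nu|}(z)=\mathbb E\,w^\nu=e^{b(z-1)/4}$. Hence $f(x)=f(b)\,\mathbb E\,C_{|\nu|}(z)$. Define

$$p(x)=f(b)\,\mathbb E\big[C_{|\nu|}(z)\,\mathbf 1\{|\nu|\le d\}\big].$$

On $[1,\infty)$ every $C_i$ is positive and nondecreasing. This proves the second part of (17).

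On $[-1,1]$ we have $|C_i|\le1$, so $|p-f|\le f(b)\Pr(|\nu|>d)$ on $[0,b]$. Since $\mathbb Ee^{\theta\nu}\le e^{b\theta^2/4}$ for $|\theta|\le1$, the Chernoff bound gives

$$\Pr(|\nu|>d)\le2\exp\big(-\min\{d^2/b,\ d/2\}\big).$$

We have $b=O(L+\ell)$ and $\ln(1/\gamma)=O(\ell)$. So a single $d=O(\sqrt{L\ell}+\ell)$ gives the first part of (17) for all $j$.

Let $W=p(Y)G_j=p(\tilde Y)G_j$. Since $p\ge1/2$ on $[y,\infty)$, we have $\sigma_{\min}(W)\ge\sigma_{\min}(U_j^\top W)\ge\sigma/2$.

*Step 3: the large eigenvalues of $Y$.* Let $E$ be the spectral projector of $Y$ for $(b-1,\infty)$. Its range lies in the span of $U_j$, because $b-1>y$.

For a unit vector $u$ in this range, put $c=(U_j^\top W)^{-1}U_j^\top u$. Since $p\ge1/(2\gamma)$ on $[b-1,\infty)$, we have $\|c\|\le2\gamma/\sigma$. Furthermore,

$$Wc-u=(I-U_jU_j^\top)\,p(Y)G_jc,$$

and $|p|\le2$ on $[0,y]$. Thus $\|Wc-u\|\le2\|G\|\|c\|\le\alpha$, which shows that

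$$\|(I-P_W)E\|\le\alpha.\tag{18}$$

*Step 4: the large eigenvalues of $\tilde Y$.* The span of $W$ lies in the range of $\Pi$, so (18) gives $\|(I-\Pi)E\|\le\alpha$. Put $F=I-E$. The commutator

$$[F,\Pi]=\Pi E(I-\Pi)-(I-\Pi)E\Pi$$

is block off-diagonal, and so has norm at most $\alpha$. Let $M=\Pi YF\Pi$, which has norm at most $b-1$. Then

$$F\tilde Y-MF=[F,\Pi]\,Y\Pi+\Pi YF\,[F,\Pi],$$

and the right side has norm at most $2L\alpha$.

Let $\tilde E$ be the spectral projector of $\tilde Y$ for $(b,\infty)$. We obtain

$$b\,\|F\tilde E\|\le\|F\tilde Y\tilde E\|\le(b-1)\|F\tilde E\|+2L\alpha.$$

Hence $\|F\tilde E\|\le2L\alpha$. Combining this with (18) gives

$$\|(I-P_W)\tilde E\|\le3L\alpha.\tag{19}$$

*Step 5: comparing the spans.* Let $H$ be either $Y$ or $\tilde Y$, and let $E_H$ be its spectral projector for $(b,\infty)$. By (18) and (19), $\|(I-P_W)E_H\|\le3L\alpha$.

Let $g$ be the positive function that equals $f$ on $[0,b]$ and $p$ on $(b,\infty)$, and put $W'=g(H)G_j$. By (17), $\|W'-W\|\le\gamma\|G\|$. So (15) gives $\|P_{W'}-P_W\|\le\alpha/2$.

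Next, $f(H)G_j=DW'$ with $D=f(H)g(H)^{-1}$. By (17), $D\succeq I$, and $D$ is the identity on the kernel of $E_H$. So (16) gives $\|P_{DW'}-P_{W'}\|\le3L\alpha+\alpha/2$.

Therefore $\|P_{f(H)G_j}-P_W\|\le4L\alpha$ for both choices of $H$, and

$$\big\|P_{e^{Y/2}G_j}-P_{e^{\tilde Y/2}G_j}\big\|\le8L\alpha\le\epsilon/4.\tag{20}$$

*Step 6: the output and its cost.* Let $r=\lceil\log_2(L^2/\epsilon)\rceil$ and $\zeta(x)=(1+x/2^{r+1})^{2^r}$. The output is the Gram–Schmidt orthonormalization of $\zeta(\tilde Y)G$.

On $[0,L]$ we have $1-\epsilon/8\le\zeta(x)e^{-x/2}\le1$. Apply (15) to an orthonormal basis of the span of $e^{\tilde Y/2}G_j$. It shows that replacing $e^{\tilde Y/2}$ by $\zeta(\tilde Y)$ moves the projector by at most $\epsilon/8$. The matrices $q_jq_j^\top$ and $\tilde q_j\tilde q_j^\top$ are differences of consecutive projectors, so (20) gives the claimed accuracy.

The block Lanczos recurrence, with dependent columns discarded, uses $O(kd)$ products and $O(nk^2d)$ further operations. It produces an orthonormal basis of the range of $\Pi$, of size $N\le\min\{n,k(d+1)\}$. In this basis, $\tilde Y$ has bandwidth $O(k)$. Such a matrix is reduced to tridiagonal form by $O(N^2)$ plane rotations, in $O(N^2k)$ operations (Schwarz, 1968).

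The characteristic polynomial of the tridiagonal matrix takes $O(N^2)$ operations. Repeated squaring gives the remainder of $\zeta$ modulo this polynomial in $O(N^2r)$ operations. Applying the remainder by Horner's rule, and applying the rotations, costs $O(N^2k)$ for $k$ vectors. The changes of basis and the final orthonormalization cost $O(nNk)$. Since $N^2\le nk(d+1)$ and $r=O(\ell)$, the total is as stated. $\square$

*Proof of Theorem 5.* Every argument of $\mathbf{Frame}$ is positive semidefinite and has norm at most $\eta(T+m)\le2\eta T$. Use Lemma 4 with $L=2\eta T$ and $\epsilon=1/(2T)$. Then $L\ge1$ and $\ell=O(\ln(nT))$.

The matrix $\tilde q_j\tilde q_j^\top-q_jq_j^\top$ has trace zero and rank at most two. So on the good event, the reward of any column in one round changes by at most $\epsilon$. Otherwise it changes by at most $1$. The expected change per round is thus at most $2\epsilon=1/T$. The arguments of $\mathbf{Frame}$ do not depend on earlier frames, so the total expected change is at most $1$. This fits in the gap between (10) and the bound of Theorem 3.

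There are $2\lceil T/m\rceil=O(T\sqrt\eta)$ calls, each of depth $d=O(\sqrt{\eta T\ell}+\ell)$. Since $\eta^2T=\ln(4n)/5$, the sum of the depths is

$$O\big(T\sqrt{\eta^2T\ell}+T\sqrt\eta\,\ell\big)=O(T\ln(nT)).$$

Lemma 4 now gives $O(kT\ln(nT))$ products and $\tilde O(nk^2T)$ further operations. Each product, and each addition of an observed matrix to $Y$, takes $O(\mathrm{nnz}+n)$ time. $\square$

## D. Extending the Result of Section 5 to Adaptive Adversaries

Now allow $A_t$ to depend on $Q_1,\dots,Q_{t-1}$, but not on the randomness of round $t$. We use block length $m=1$, so the player draws a fresh frame at $Y_t=\eta\sum_{\tau<t}A_\tau$ on every round. We keep $\eta=\sqrt{\ln(4n)/(5T)}$ and the approximate sampler from the proof of Theorem 5. We also multiply the columns of each frame by independent random signs.

In this version the played frames approximately diagonalize the sequence.

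**Theorem 6.** *This algorithm uses $\tilde O(kT^{1/4})$ matrix-vector products per round. Against any adaptive adversary, with probability at least $1-\delta$,*

$$\Big\|\sum_{t=1}^TQ_t^\top A_tQ_t-\operatorname{diag}\big(\lambda_1(S),\dots,\lambda_k(S)\big)\Big\|\le9\sqrt{T\ln(4n)}+\sqrt{8T\ln(2k/\delta)}.$$

*In particular, the same bound holds for $\max_{j\le k}|\mathrm{regret}_{T,j}|$.*

*Proof.* The cost follows from Lemma 4 with $L=O(\sqrt{T\ln n})$.

Let $M_t=Q_t^\top A_tQ_t$. Let $\bar M_t$ be its conditional expectation given $A_1,\dots,A_t$ and $Q_1,\dots,Q_{t-1}$. The random signs make $\bar M_t$ diagonal. As in the proof of Theorem 5, its $j$-th diagonal entry is within $1/T$ of $X_j(Y_t)\bullet A_t$.

For $m=1$, inequality (14) is a deterministic statement about $\rho=X_j(Y_t)\bullet A_t$. It therefore holds for every realized sequence of matrices. Summing it and applying Lemma 2, as in (10), gives

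$$\Big\|\sum_t\bar M_t-\operatorname{diag}\big(\lambda_1(S),\dots,\lambda_k(S)\big)\Big\|\le10\eta T+\frac{1.4\ln(4n)}\eta+1\le9\sqrt{T\ln(4n)}.$$

The matrices $D_t=M_t-\bar M_t$ are symmetric $k\times k$ martingale differences. They satisfy $D_t^2\preceq I$, because $0\preceq M_t,\bar M_t\preceq I$. For such a sequence, the matrix Azuma inequality (Tropp, 2012, Theorem 7.1) states that

$$\Pr\Big(\lambda_1\Big(\sum_tD_t\Big)\ge x\Big)\le k\,e^{-x^2/(8T)}.$$

Apply it to $D_t$ and to $-D_t$, with $x=\sqrt{8T\ln(2k/\delta)}$. The triangle inequality completes the proof. $\square$
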